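# Fundamental Limits of Distributed Sensing-Estimation of a Scalar Gauss–Markov Process over Collision Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center (FC) tracks a scalar Gauss–Markov process through identical noisy sensor nodes (SNs). The SNs pay for sensing and for transmission, and they share collision channels whose status (idle, success or collision) the FC observes. This paper studies the optimum over *all* protocols, with arbitrary local memory, data-dependent access, packet contents and feedback. The least one-slot prediction error is determined within universal constant factors, for all parameter values. When sensing is the bottleneck, forwarding raw measurements is order-optimal. When packets are the bottleneck, the error can scale as the power $2/3$ of the process noise variance, up to a logarithm, rather than the power $1/2$. For a slow process, free sensing and a polynomially dense network, asymptotic bounds with explicit constants are derived. They coincide as the number of channels grows, and the optimum is then attained to first order without feedback.

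## I. Introduction

A wireless sensor network can hold far more information about a process than it can report. Michelusi and Mitra [1], [2] captured this tension in a cross-layer model, where many SNs measure one Gauss–Markov process, pay for accuracy and for packets, and contend for $B$ channels under feedback from the FC. They optimized one architecture, in which an SN decides whether to activate before it measures and then forwards that single measurement. They suggested that local Kalman filtering may add little, and in their simulations a censoring scheme based on [3] performed worse than theirs. The best trade-off between cost and mean squared error (MSE) that the model permits was left undetermined.

In this paper, we determine that trade-off within universal constants. Let $q$ be the process noise variance, $S_A$ the ambient signal-to-noise ratio (SNR) of an SN, and $r$ and $\Lambda$ the number of packets and the total sensing SNR that the network can afford per slot. For a unit-variance process and identical SNs, the least one-slot prediction MSE has the order of

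$$
\min\left\{1,\ q+\frac qr+\sqrt{\frac q\Lambda}+\left[\frac{q^2}{rS_A\ln\left(2+q\Lambda^3/(rS_A)^2\right)}\right]^{1/3}\right\}.\tag{1}
$$

The first three terms are the familiar limits set by the slot length, the packet rate and the sensing budget. The fourth is the price of gathering information that is spread over many SNs.

The design implication depends on the bottleneck. If $\Lambda\le rS_A$, the architecture of [1] is optimal within a constant factor. If sensing is cheap and the network is dense, it can lose an unbounded factor, and so can every protocol that lacks either local memory or censoring. For free sensing, a slow process, a polynomially dense network and many channels, we also find the exact leading constant.

Estimation under communication limits has been studied through censoring [3], [4], ordered transmissions [5] and one-bit Kalman filtering [6]. Event-triggered sampling by one noiseless sensor is treated in [7], [8]. Shared channels are considered in [9]–[11], for sensors that each monitor their own source. The dynamic CEO problem [12] has many noisy observers of one process, but it constrains bits on separate links.

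Here, in contrast, a packet may hold unlimited data, and silences and collisions carry information too. Bounds that count bits therefore do not apply. Our main tool is a bound on Fisher information in terms of packets and sensing effort, valid under arbitrary interaction. To our knowledge, matching bounds for this model were not known.

Several ingredients come from earlier work. The Bayesian Cramér–Rao bound for tracking is from [13]. Splitting the information in an interactive transcript among the participants follows [14], [15], and disclosing two users in each collision is Molle's device [16]. The logarithmic gain from Gaussian extremes appears in multiuser diversity [17] and in correlation estimation [18]. A filter factorization problem like that of Lemma 1 arises in linear source-channel coding [19].

Sec. II explains (1) informally, and Sec. III defines the problem. Sec. IV states the results, Sec. V evaluates the constants, and Sec. VI concludes. The proofs are in the appendices.

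## II. Motivation

This section is heuristic and is not used in the proofs. In $T$ slots the process drifts by a variance of about $qT$, and about $rT$ packets arrive. If they carry a total SNR $I$, the MSE is about $qT+1/I$.

### A. Raw measurements

A raw packet has SNR at most $S_A$, so $I\le rS_AT$. The best $T$ gives an MSE of order $\sqrt{q/(rS_A)}$.

### B. Local averaging and censoring

An SN that averages $T$ measurements reaches SNR $S_AT$. If each packet comes from a different SN, then $I=rS_AT^2$, and the MSE falls to the order of $(q^2/(rS_A))^{1/3}$.

The sensing budget supports about $\Lambda/S_A$ SNs, that is, $d=\Lambda/(rS_AT)$ SNs per packet. Let $d$ SNs share one channel use, each transmitting only if its average exceeds a threshold. The channel is then busy exactly when the largest average exceeds the threshold. The maximum of $d$ standard Gaussian variables has variance of order $1/\ln d$, which suggests

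$$
I(T)\triangleq rS_AT^2\ln\left(1+\frac{\Lambda}{rS_AT}\right).\tag{2}
$$

We will prove that no protocol collects more than a constant multiple of $I(T)$.

## III. System Model and Optimization Problem

We use the source, channel and costs of [1] in its *best-$\gamma$* scenario, where all $N$ SNs have the same accuracy. The process is

$$
X_{k+1}=\sqrt\alpha X_k+Z_k,\qquad q\triangleq1-\alpha\in(0,1],
$$

with $X_0\sim\mathcal N(0,1)$ and independent $Z_k\sim\mathcal N(0,q)$. The FC and the SNs hold random seeds, independent of the process and of the noises. Slot $k$ has three phases: feedback, sensing and transmission, and estimation.

### A. Feedback

The FC broadcasts, at no cost, any function of its seed and of the past channel outputs.

### B. Sensing and transmission

SN $n$ selects a measurement SNR $S_{M,n,k}\ge0$ from its seed, its past measurements and the broadcasts so far. It pays $\phi S_{M,n,k}$, with $\phi\ge0$, and observes

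$$
Y_{n,k}=\sqrt{S_{n,k}}\,X_k+\nu_{n,k},\qquad S_{n,k}=\frac{S_AS_{M,n,k}}{S_A+S_{M,n,k}}.
$$

Here $0<S_A<\infty$, and the $\nu_{n,k}$ are i.i.d. $\mathcal N(0,1)$, independent of the process. If $\phi=0$, we allow $S_{n,k}=S_A$.

After seeing $Y_{n,k}$, the SN either stays silent or pays $c_{\rm TX}>0$ to transmit on one of $B\ge1$ channels. The decision and the payload are arbitrary functions of what it knows.

### C. Estimation at the FC

For each channel, the FC learns whether zero, one, or several SNs transmitted. If exactly one did, it also receives that SN's identity and payload. It then forms an estimate $\hat X_k$.

### D. Performance metrics and optimization problem

Long-run averages are upper limits of expected time averages. Let $\bar M^*$ be the infimum of the long-run average of $(X_k-\hat X_k)^2$ over all protocols whose long-run network cost is at most $\epsilon>0$ per slot. A random relabeling of the SNs shows that this is equivalent to the per-SN constraint $\epsilon/N$ of [1].

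The least one-slot prediction MSE, which corresponds to the prior variance in [1], is $\bar V^*=q+\alpha\bar M^*$. Since $\bar M^*\le1$,

$$
\max\{q,\bar M^*\}\le\bar V^*\le q+\bar M^*.
$$

The budgets are

$$
\mu=\frac{\epsilon}{c_{\rm TX}},\qquad r=\min\{B,\mu\},\qquad \Lambda=\min\left\{NS_A,\frac\epsilon\phi\right\}.
$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants. We write $\Phi$ for the standard normal distribution function, and $Q=1-\Phi$.

## IV. Analysis

**Theorem 1.** *For all $\alpha,N,B,S_A,\phi,c_{\rm TX}$ and $\epsilon$, the ratio of $\bar V^*$ to (1) lies between two universal positive constants.*

*Proof:* See App. C. ∎

Theorem 1 also determines the order of $\bar M^*$ whenever (1) exceeds a sufficiently large universal multiple of $q$. It does not determine $\bar M^*$ below that level. We now present its two halves.

### A. Converse

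Fix a slot $t\ge T$, the window $\mathcal W=\{t-T+1,\dots,t\}$, and weights $h_k$ with $h_{t-T}=0$. Define

$$
\xi_n=\sum_{k\in\mathcal W}h_k\sqrt{S_{n,k}}\,\nu_{n,k},\qquad
J_0=\frac1q\sum_{k\in\mathcal W}(h_k-\sqrt\alpha h_{k-1})^2 .
$$

An SN is *marked* in a slot if it is among the two lowest-indexed transmitters on some channel. Let $\mathcal E_n$ be the event that SN $n$ is marked during $\mathcal W$, and let

$$
m=\sum_n\mathbb P(\mathcal E_n),\qquad w=\sum_n\mathbb E\xi_n^2,\qquad v\ge S_A\sum_{k\in\mathcal W}h_k^2 .
$$

**Proposition 1.** *Every protocol satisfies $\mathbb E(X_t-\hat X_t)^2\ge h_t^2/(J_0+J_t)$ for a number $J_t\ge0$ such that*

$$
J_t\le\sum_n\mathbb E[\xi_n^2\mathbf 1_{\mathcal E_n}]+mv,\tag{3}
$$

$$
J_t\le20\,mv\ln\left(1+\frac{w}{mv}\right).\tag{4}
$$

*Proof:* See App. A. ∎

Neither $N$ nor the packet length appears in (4). A marked SN is worth at most the SNR of one SN over the window, times a logarithm of the sensing effort spent per marked SN.

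**Proposition 2.** *For every integer $T\ge1$,*

$$
\bar M^*\ge\left[\frac2{qT}+2qT+40I(T)\right]^{-1}.
$$

*If $rT\le1/2$, then also $\bar M^*\ge\frac{\pi}{48}(1-\alpha^T)$.*

*Proof:* See App. B. ∎

### B. An order-optimal scheme

**Voting scheme.** Time is divided into frames of $T$ slots. There are $K$ groups of $d$ SNs, and each group owns one channel use per frame. These SNs sense in every slot at local SNR $s$. Let $\Phi(u)^d=1/2$ and $R_0=0$.

1. Each of these SNs averages $Y_{n,k}/\sqrt s$ over frame $j$.
2. If its average exceeds $R_j+u/\sqrt{sT}$, it sends an empty packet in its group's channel use in frame $j+1$.
3. The FC sets $b_j=1$ if more than half of the $K$ channel uses were busy, and $b_j=-1$ otherwise. It broadcasts $b_j$, and all nodes set $R_{j+1}=\alpha^{T/2}(R_j+\Delta b_j)$.

The estimate during frame $j+1$ is $R_j$.

**Proposition 3.** *If $rT\ge2^{13}$, then $K,d,s,\Delta$ can be chosen so that the voting scheme meets the cost constraint and has MSE $\lesssim qT+1/I(T)$.*

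*Proof:* See App. C. ∎

Thus empty packets and one feedback bit per frame suffice for order optimality.

### C. When memory and censoring matter

**Corollary 1.** *If $\Lambda\le rS_A$ and $B\le N$, a coordinated schedule of raw measurements attains $\bar V^*$ within a universal factor.*

*Proof:* See App. C. ∎

The condition $\Lambda\le rS_A$ holds if $\phi S_A\ge c_{\rm TX}$, as in the simulations of [1], and $\mu\le B$.

Call a protocol *memoryless* if an SN's actions and payload in each slot do not depend on its earlier measurements, except through the broadcasts. Call it *non-censoring* if its sensing and access decisions depend only on its seed and the broadcasts. The schemes of [1] have both properties.

**Proposition 4.** *The prediction MSE is $\gtrsim\min\{1,\sqrt{q/I(1)}\}$ for every memoryless protocol, and $\gtrsim\min\{1,(q^2/(rS_A))^{1/3}\}$ for every non-censoring protocol.*

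*Proof:* See App. B. ∎

### D. The leading constant in dense networks

For a function $h$ on $[0,\infty)$, let $\Gamma_h$ be the Hankel operator on $L^2(0,\infty)$ with kernel $h(a+a')$. Define

$$
c_*=\sup_h\frac{h(0)^2}{\|h'\|^2+\|\Gamma_h\|^2},\tag{5}
$$

over nonzero, absolutely continuous, compactly supported $h$ with $h'\in L^2$. Lemma 1 in App. D shows that $1.371<c_*<1.382$. Let

$$
\Psi(\zeta)=\zeta^2e^{-\zeta}+\zeta(1-\zeta)^2e^{-\zeta}+\frac{\zeta^4e^{-2\zeta}}{1-(1+\zeta)e^{-\zeta}}.
$$

This is the Fisher information about $\ln\zeta$ in the status of a channel with Poisson load $\zeta$.

**Theorem 2.** *Let $\phi=0$, and fix $S_A$, $\mu$ and $\beta>1/3$. Let $q\to0$ with $N=\lceil q^{-\beta}\rceil$, and put*

$$
L=\left(\beta-\tfrac13\right)\ln\frac1q,\qquad M(\rho)=c_*\left(\frac{q^2}{2\rho S_AL}\right)^{1/3}.
$$

*(i) For any $B$, possibly depending on $q$, $\bar M^*\ge(1-o(1))M(\min\{\mu,2B\})$.*

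*(ii) For fixed $B$ and $0<\zeta\le\mu/B$, a protocol without feedback attains MSE at most $(1+o(1))M(B\Psi(\zeta))$. Its packets hold at most one real number.*

*(iii) If $B\to\infty$, then $\bar M^*=(1+o(1))M(\mu)$, both with and without feedback.*

*Proof:* See App. D. ∎

In this regime, Prop. 4 shows that memoryless protocols lose a factor of order at least $(qL)^{-1/6}$. Non-censoring protocols lose a factor of order at least $L^{1/3}$. Feedback, by (iii), has no first-order value when channels are plentiful.

## V. Numerical Results

Table I evaluates the bounds of Theorem 2 for fixed $B$, at the load $\zeta=\mu/B$. The entries come from the formulas above and involve no simulation.

**Table I. Ratio of the upper to the lower bound in Theorem 2**

| Load $\zeta$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\Psi(\zeta)$ | 0.248 | 0.482 | 0.880 | 1.305 |
| Ratio | 1.003 | 1.012 | 1.044 | 1.153 |

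For $\mu>2B$, the choice $\zeta=2$ gives the last ratio again. Note that $\Psi(2)>\Psi(1)$. Loads above one are never useful for the decentralized scheme of [1, Prop. 5], but they help here because a collision is itself a measurement.

## VI. Conclusions

We have determined, within universal constants, the least prediction error of any protocol in the model of [1] with identical SNs. Raw forwarding is order-optimal when sensing is the bottleneck. In dense networks with free sensing and a slow process, both local memory and censoring are necessary, and the leading constant is known exactly when channels are plentiful.

The constants in Theorem 1 are large and have not been optimized. Two questions remain open: the exact constant for fixed $B$, and the filtering MSE when it lies far below the one-slot variance $q$.

## Appendix A

*Proof of Prop. 1.*

**Step 1: an enlarged record.** Let $\omega_n=(\nu_{n,k})_{k\in\mathcal W}$. Let $\mathcal G_0$ be generated by the path $X$, all seeds, and all noises before $\mathcal W$. The $\omega_n$ are independent of each other and of $\mathcal G_0$.

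For each slot of $\mathcal W$ in turn, and for each channel, ask the SNs in order of index whether they transmit there. Stop at the second "yes". Record every answer, and after a "yes" from SN $n$ record all of $\omega_n$. Let $\mathcal G$ be generated by $\mathcal G_0$ and this record.

By induction over slots, $\mathcal G_0$ and the record determine the channel outputs, and hence the next broadcast. Each new entry is therefore a function of $\mathcal G_0$, the earlier entries and a single $\omega_n$. Disclosing such an entry preserves conditional independence. Hence the $\omega_n$ are independent given $\mathcal G$.

Put $\xi=\sum_n\xi_n$ and $J_t=\mathbb E[(\mathbb E[\xi|\mathcal G])^2]$.

**Step 2: the error bound.** Given the seeds, the process and the measurements up to slot $t$ have density

$$
p_X(x)\prod_{n,k}\Phi'\big(y_{n,k}-\sqrt{S_{n,k}}\,x_k\big),
$$

where $S_{n,k}$ and $\hat X_t$ are functions of $y$ alone. The derivative of its logarithm in $x$, along the direction $h$, is $\xi-\xi_0$, with

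$$
\xi_0=\frac1q\sum_{k\in\mathcal W}(h_k-\sqrt\alpha h_{k-1})Z_{k-1}.
$$

We may assume that the MSE is finite. Integration by parts in $x$ gives

$$
h_t=\mathbb E[(X_t-\hat X_t)(\xi_0-\xi)]=\mathbb E\big[(X_t-\hat X_t)(\xi_0-\mathbb E[\xi|\mathcal G])\big].
$$

Since $\mathbb E[\xi|X]=0$, the last factor has second moment $J_0+J_t$. The Cauchy–Schwarz inequality gives the error bound.

**Step 3: proof of (3).** The $\xi_n$ are orthogonal, because $S_{n,k}$ is chosen before the noises of slot $k$ are seen. Each $\xi_n$ is a function of $\omega_n$ and of $\mathcal G$-measurable variables. Step 1 then gives, for $n\ne n'$,

$$
\mathbb E\big[\mathbb E[\xi_n|\mathcal G]\,\mathbb E[\xi_{n'}|\mathcal G]\big]=\mathbb E[\xi_n\xi_{n'}]=0.
$$

Thus $J_t=\sum_n\mathbb E[(\mathbb E[\xi_n|\mathcal G])^2]\le w$.

The $n$th term can only increase if we also condition on $(\omega_{n'})_{n'\ne n}$. Let $\mathbb E_n$ denote expectation given these vectors and $\mathcal G_0$, and put $p=\mathbb E_n\mathbf 1_{\mathcal E_n}$. Then $\mathbb E_n\xi_n=0$ and $\mathbb E_n\xi_n^2\le v$.

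Outside $\mathcal E_n$, SN $n$ always answers "no", so under $\mathbb E_n$ the record takes a single value there. The $n$th term is therefore at most the expectation of

$$
\mathbb E_n[\xi_n^2\mathbf 1_{\mathcal E_n}]+\frac{(\mathbb E_n[\xi_n\mathbf 1_{\mathcal E_n^c}])^2}{1-p},\tag{6}
$$

where the fraction is zero if $p=1$. Its numerator is a squared covariance, so it is at most $vp(1-p)$. Summing over $n$ proves (3).

**Step 4: proof of (4).** If $m=0$, then $J_t=0$ by (3). Assume $m>0$.

Realize the $\nu_{n,k}$ as unit increments of independent Brownian motions. Then $\xi_n$ is the final value of a continuous martingale with quadratic variation at most $v$. By Doob's inequality, it reaches $\pm\sqrt v$ with probability at most $\mathbb E\xi_n^2/v$. Applying the exponential martingale inequality from that time on gives

$$
\mathbb P\big(|\xi_n|>(1+y)\sqrt v\big)\le\frac{2\,\mathbb E\xi_n^2}{v}e^{-y^2/2},\qquad y\ge0.
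$$

Let $z=w/(mv)$ and $y_0=\sqrt{2\ln(1+2z)}$. It follows that

$$
\sum_n\mathbb P\big(\mathcal E_n,\ |\xi_n|>(1+y)\sqrt v\big)\le m\min\{1,e^{-(y^2-y_0^2)/2}\}.
$$

Integrating this tail and using (3),

$$
J_t\le mv\big[(1+y_0)^2+3+\sqrt{2\pi}\big]\le mv\,[8+4\ln(1+2z)].
$$

This implies (4) for $z\ge1$. For $z<1$, use $J_t\le w\le2mv\ln(1+z)$. ∎

## Appendix B

*Proof of Prop. 2.* Take $h_k=1-(t-k)/T$ and $v=S_AT$. Since $1-\sqrt\alpha\le q$, we have $J_0\le2/(qT)+2qT$.

The long-run average of $m$ over $t$ is at most $\min\{\mu,2B\}T\le2rT$. Since $S_{n,k}\le\min\{S_A,S_{M,n,k}\}$, that of $w$ is at most $\Lambda T$. The right side of (4) is concave and nondecreasing in $(m,w)$. Hence the average of $J_t$ is at most $40I(T)$, and Jensen's inequality gives the first bound.

Now let $rT\le1/2$, so that $r=\mu$. Let $p_t$ be the probability that no SN transmits in $\mathcal W$. The long-run average of $1-p_t$ is at most $1/2$.

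On this event, $\hat X_t$ equals a variable $G$ that is determined before the window. The density of $X_t-G$ is at most $D=(2\pi(1-\alpha^T))^{-1/2}$. Any event of probability $p_t$ therefore contributes at least $p_t^3/(12D^2)$ to $\mathbb E(X_t-G)^2$. Jensen's inequality gives the second bound. ∎

*Proof of Prop. 4.* Use the same weights.

In a non-censoring protocol, an SN's own noise cannot affect its answers until it has been marked. Thus $p\in\{0,1\}$ in (6), and $J_t\le mv$. The average of $J_t$ is then at most $2rS_AT^2$. Take $T=\lfloor\min\{1/q,(qrS_A)^{-1/3}\}\rfloor$.

In a memoryless protocol, record only the current noise of a marked SN. The part of the record made in slot $k$ is a function of $\mathcal G_0$, the earlier record and the noises of slot $k$. Later parts reveal nothing more about those noises. So $\mathbb E[\xi|\mathcal G]$ is a sum of martingale differences, one per slot.

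Steps 3 and 4 bound each difference conditionally on the earlier record, with $v=S_A$. By concavity, the average of $J_t$ is at most $40TI(1)$. Take $T=\lfloor\min\{1/q,(qI(1))^{-1/2}\}\rfloor$.

In both cases the MSE is $\gtrsim qT$ if $T\ge1$. If $T=0$, the claim holds because the prediction MSE is at least $q$. ∎

## Appendix C

*Proof of Prop. 3.*

**Step 1: parameters.** Set

$$
n_0=\lceil\Lambda/S_A\rceil\le N,\quad s_0=\frac{\Lambda}{4n_0},\quad K=\min\{n_0,\lfloor rT/64\rfloor\},\quad d=\lfloor n_0/K\rfloor.
$$

Either $K=n_0$ and $d=1$, or $K\ge128$. Note that $u\ge0$ and $dQ(u)\le\ln2$.

Let $\kappa=\Phi'(u)/Q(u)$, so that $\kappa\ge\max\{u,\sqrt{2/\pi}\}$. Then $d\le1/Q(u)\le\sqrt{2\pi}\,\kappa e^{\kappa^2/2}$, which gives $\ln(1+d)\le3\kappa^2$.

We claim that $K\kappa^2s_0T\gtrsim I(T)$. If $K=n_0$, the left side is $\gtrsim\Lambda T\ge I(T)$. Otherwise $K\asymp rT$, $s_0\ge S_A/8$ and $d\ge\Lambda/(rS_AT)$, which again gives the claim. Hence

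$$
\Delta^2\triangleq\max\left\{100qT,\frac{128}{K\kappa^2s_0T}\right\}\lesssim qT+\frac1{I(T)}.
$$

Choose $s\le s_0$ so that $g=\kappa\sqrt{sT}$ satisfies $Kg^2\Delta^2=128$. Since $s\le S_A/4$, the measurement SNR is at most $2s_0$. The sensing cost per slot is thus at most $2n_0s_0\phi\le\epsilon/2$.

**Step 2: reliability of a vote.** Let $\bar X_j$ be the average of $X_k$ over frame $j$. Put $e_j=\bar X_j-R_j$ and $x=\sqrt{sT}e_j$. Given $X$ and $R_j$, the $K$ channel uses are independently busy with probability

$$
p(x)=1-(1-\lambda Q(u))^d,\qquad\lambda=Q(u-x)/Q(u).
$$

Log-concavity of $Q$ gives $\lambda\le e^{\kappa x}$ for all $x$. For $0\le\kappa x\le1$, integrating $\Phi'$ over $[u-x,u]$ gives $\lambda\ge1+\kappa xe^{-x^2/2}\ge1+0.45\kappa x$.

By Bernoulli's inequality, $1-p(x)\le2^{-\lambda}$ for $\lambda\ge1$, and the reverse holds for $\lambda\le1$. Since $p$ is increasing, $p(x)-1/2$ has the sign of $x$, and its magnitude is at least $\min\{1,\kappa|x|\}/8$.

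Suppose that $|e_j|\ge\Delta$. If $K\ge128$, then $g\Delta\le1$. By Hoeffding's inequality, $b_j$ has the wrong sign with probability at most $e^{-Kg^2\Delta^2/32}=e^{-4}$.

If $d=1$, then $p=\Phi$ and $\kappa<1$. The Chernoff bound, together with $4\Phi(x)Q(x)\le e^{-x^2/2}$, bounds the same probability by $e^{-Kx^2/4}\le e^{-4}$.

**Step 3: stability.** Put $W_j=\bar X_{j+1}-\alpha^{T/2}\bar X_j$, a centered Gaussian variable of variance at most $qT$. Then

$$
e_{j+1}=\alpha^{T/2}(e_j-\Delta b_j)+W_j.
$$

Let $U_j=\mathbb E[e^{|e_j|/\Delta}\mid X]$. Since $e^{-1}+e^{-3}<1/2$, Step 2 yields

$$
U_{j+1}\le e^{|W_j|/\Delta}\,(U_j/2+e^2).
$$

The even-indexed $W_j$ are mutually independent, and so are $\bar X_0,W_1,W_3,\dots$. Also, $\mathbb Ee^{2|W_j|/\Delta}\le2e^{0.02}<9/4$. By the Cauchy–Schwarz inequality, a product of $i$ consecutive factors $e^{|W_j|/\Delta}$ has mean at most $(3/2)^i$.

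Unroll the recursion. The initial term has mean $O((3/4)^j)$, so

$$
\limsup_j\mathbb Ee^{|e_j|/\Delta}\le2e^2\sum_{i\ge1}(3/4)^i<45.\tag{7}
$$

For $k$ in frame $j+1$, we have $\mathbb E(X_k-\bar X_j)^2\le2qT$. Together with (7), this shows that the MSE is $\lesssim\Delta^2$.

**Step 4: transmission cost.** If $d=1$, a frame has at most $K$ transmissions. Otherwise $g\le1/\Delta$, and their expected number is at most $KdQ(u)\,\mathbb Ee^{g|e_j|}$. By (7), this is eventually below $32K\le rT/2$. The long-run transmission cost is thus at most $\epsilon/2$ per slot. ∎

*Proof of Theorem 1.* The function $qTI(T)$ increases from $0$ to $\infty$ over real $T>0$. Let it equal one at $T_*$, and put $T_0=\max\{1,1/r,T_*\}$. Prop. 3 with $T=\lceil2^{13}T_0\rceil$, and the trivial bound $\bar V^*\le1$, give $\bar V^*\lesssim\min\{1,qT_0\}$.

For the reverse inequality, first note that $\bar V^*\ge q$. If $T_*\ge1$, apply the first bound of Prop. 2 with $T=\lfloor\min\{T_*,1/q\}\rfloor$. It gives $\bar M^*\ge qT/44$. If $r\le1/2$, the second bound with $T=\lfloor1/(2r)\rfloor$ gives $\bar M^*\gtrsim\min\{1,q/r\}$. Hence $\bar V^*\asymp\min\{1,qT_0\}$.

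It remains to evaluate $T_*$. Write $T_*=\theta(qrS_A)^{-1/3}$ and $y^3=q\Lambda^3/(rS_A)^2$, so that $\theta^3\ln(1+y/\theta)=1$. In particular, $\theta^2y\ge1$.

- If $y\le1$, then $y/\theta\le1$, and hence $\theta^2y\le2$.
- If $y>1$, then $y^{-1/2}\le\theta\le\sqrt2$, and hence $\ln(1+y/\theta)\asymp\ln(2+y^3)$.

In both cases $\theta\asymp y^{-1/2}+[\ln(2+y^3)]^{-1/3}$. Multiplying by $q(qrS_A)^{-1/3}$ gives the last two terms of (1). ∎

*Proof of Corollary 1.* Schedule $r/2$ raw packets per slot, evenly spread in time, each with local SNR $\Lambda/(2r)\le S_A/2$. The measurement SNR is at most $\Lambda/r$, so the cost is at most $\epsilon$. For $T\ge4/r$, averaging the packets of the last $T$ slots gives MSE at most $2qT+8/(\Lambda T)$. Take $T=\lceil4/r+(q\Lambda)^{-1/2}\rceil$ and compare with (1), using the estimate zero if it is better. ∎

## Appendix D

A *filter family* is a finite set of pairs $(g_i,\tilde g_i)$ of continuous, compactly supported functions on $[0,\infty)$ such that $f=\sum_ig_i*\tilde g_i$ has integral one. With $F(a)=\int_a^\infty f$, its *value* is $\|F\|^2+(\sum_i\|g_i\|\|\tilde g_i\|)^2$.

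**Lemma 1.** *The infimum of the values of filter families is $c_*$. Moreover, with $\mathrm{Ai}$ the Airy function,*

$$
1.371<\frac{\mathrm{Ai}(0)}{|\mathrm{Ai}'(0)|}\le c_*\le\frac34\left(\frac52\right)^{2/3}<1.382.
$$

*Proof:* Denote the infimum by $c$. Integration by parts gives

$$
h(0)=\sum_i\langle g_i,\Gamma_h\tilde g_i\rangle-\langle F,h'\rangle,\tag{8}
$$

so $c_*\le c$ by the Cauchy–Schwarz inequality.

Conversely, give the finite sums $\mathcal K=\sum_ig_i\otimes\tilde g_i$ the projective norm, which is the infimum of $\sum_i\|g_i\|\|\tilde g_i\|$ over representations. By homogeneity, $\sqrt c\,|\int f|\le(\|F\|^2+\|\mathcal K\|^2)^{1/2}$ for every such sum. The Hahn–Banach theorem gives $\chi\in L^2$ and a bounded operator $\Gamma$ with $\|\chi\|^2+\|\Gamma\|^2\le1$ such that

$$
\sqrt c\int f=\langle\chi,F\rangle+\langle g,\Gamma\tilde g\rangle\qquad\text{whenever }f=g*\tilde g.
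$$

This says that $\Gamma=\Gamma_h$ for $h(a)=\sqrt c-\int_0^a\chi$.

To obtain compact support, let $h_R(a)=h(a)(1-a/R)^+$. The function $(1-|a|/R)^+$ is the characteristic function of a probability law. So $\Gamma_{h_R}$ is an average of operators $U\Gamma U$, with $U$ a unitary multiplication operator, and $\|\Gamma_{h_R}\|\le\|\Gamma\|$. Since $h(a)=o(\sqrt a)$, we also have $\limsup_{R\to\infty}\|h_R'\|\le\|\chi\|$. Therefore $c_*\ge c$.

For the lower estimate, use the Hilbert–Schmidt bound $\|\Gamma_h\|^2\le\int ah(a)^2da$ on truncations of $\mathrm{Ai}$. The equation $\mathrm{Ai}''=a\,\mathrm{Ai}$ gives $\int_0^\infty(\mathrm{Ai}'^2+a\,\mathrm{Ai}^2)=\mathrm{Ai}(0)|\mathrm{Ai}'(0)|$.

For the upper estimate, (8) also holds for $g=\tilde g=be^{-ba}$. This pair has value $5/(4b)+b^2/4$. Take $b^3=5/2$. ∎

In the rest of this appendix, for the relevant $\rho$, define $\tau$ by

$$
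2\rho S_AL\,q\tau^3=1.
$$

Then $M(\rho)=c_*q\tau$, $\tau\to\infty$, $q\tau\to0$ and $\ln(N/\tau)\sim L$. Constants in $O(\cdot)$ may depend on the fixed parameters and filters, but not on $q$.

*Proof of Theorem 2(i).* Let $\rho=\min\{\mu,2B\}$. Fix $h$ as in (5), with $h(0)=1$ and support in $[0,R]$. Apply Prop. 1 with $h_k=h((t-k)/\tau)$, $T=\lceil R\tau\rceil$ and $v=O(\tau)$. Then

$$
J_0\le\frac{\|h'\|^2+o(1)}{q\tau}.
$$

Fix $\eta\in(0,1)$, and divide time into blocks of $\lceil\eta\tau\rceil$ slots. On $\mathcal E_n$, stop the sum $\xi_n$ at the end of the block in which SN $n$ is first marked during $\mathcal W$, or at $t$ if that is earlier. Call the stopped sum $\tilde\xi_n$. The remainder is a martingale increment after a stopping time, so (3) gives

$$
J_t\le\sum_n\mathbb E[\tilde\xi_n^2\mathbf 1_{\mathcal E_n}]+2mv.\tag{9}
$$

The long-run average of $2mv$ is $O(\tau^2)$.

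Consider a block with first slot $k_0$ and last slot $k_1$. Let $H$ be the matrix with entries $h((t-k)/\tau)\mathbf 1_{k\le t}$, for $t\ge k_0$ and $k\le k_1$. Let $z_n=(\sqrt{S_{n,k}}\nu_{n,k})_{k\le k_1}$, and let $\mathcal A_n$ be the event that SN $n$ is marked in the block. When the first term of (9) is summed over $t$, this block contributes at most $\sum_n\mathbb E[\|Hz_n\|^2\mathbf 1_{\mathcal A_n}]$.

The columns $k\le k_0$ of $H$ form a sampled Hankel matrix, of norm at most $\tau(\|\Gamma_h\|+o(1))$. The other columns have Frobenius norm $O(\sqrt\eta\,\tau)$. Thus, for small $q$,

$$
\|H\|\le A\tau,\qquad A=\|\Gamma_h\|+O(\sqrt\eta),\qquad\|H\|_F=O(\tau).
$$

For every fixed vector $a$, successive conditioning gives $\mathbb Ee^{\langle a,z_n\rangle}\le e^{S_A\|a\|^2/2}$. Let $\lambda=(1-\eta)/(2S_AA^2\tau^2)$. Take $a=\sqrt{2\lambda}H^{\mathsf T}G$ and average over an independent standard Gaussian vector $G$. This gives

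$$
\mathbb Ee^{\lambda\|Hz_n\|^2}\le\det(\mathrm{Id}-2\lambda S_AHH^{\mathsf T})^{-1/2}\le e^{\lambda S_A\|H\|_F^2/\eta}\le C_\eta,
$$

with $C_\eta\ge e$ independent of $q$. With $m'=\sum_n\mathbb P(\mathcal A_n)$, Jensen's inequality yields

$$
\sum_n\mathbb E[\|Hz_n\|^2\mathbf 1_{\mathcal A_n}]\le\frac{m'}\lambda\ln\frac{C_\eta N}{m'}.
$$

The right side is concave and nondecreasing for $m'\le N$. The long-run average of $m'$ per block is at most $\rho\lceil\eta\tau\rceil$. So the average of $J_t$ is at most

$$
(1+o(1))\frac{\rho L}{\lambda}+O(\tau^2)=\frac{A^2+o(1)}{(1-\eta)q\tau}.
$$

Apply Jensen's inequality to the error bound of Prop. 1. Let $q\to0$, then $\eta\to0$, and take the supremum over $h$. ∎

*Proof of Theorem 2(ii).* Let $\rho=B\Psi(\zeta)$. By continuity, Lemma 1 and a diagonal argument, it suffices to treat $\zeta<\mu/B$ and a fixed filter family. We must then attain MSE at most $q\tau$ times the value of the family, plus $o(q\tau)$.

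Discard zero pairs and normalize $\|g_i\|=1$. Put $\sigma=\sum_i\|\tilde g_i\|$ and $p_i=\|\tilde g_i\|/\sigma$.

**Step 1: schedule.** Let $W=\lceil L^2\tau\rceil$ and $\ell=\lceil L\rceil$. Form $3WB$ groups of $d=\lfloor N/(3WB)\rfloor$ SNs, so that $\ln d\sim L$. All SNs sense at SNR $S_A$.

Each group owns one channel once every $3W$ slots, and it uses only its last $3W$ measurements. Distinct channel uses therefore involve independent noises.

Give slot $k$ a type $i(k)$ by locating the fractional part of $k\sqrt2$ in a partition of $[0,1)$ into intervals of lengths $p_i$. Type $i$ has frequency $p_i$, uniformly over long intervals.

**Step 2: a common reference.** In every $\ell$th slot, only one SN transmits, taken from a group that owns the slot. It sends the average of its last $W$ values of $Y/\sqrt{S_A}$.

In slot $k$, let $\tilde R_k$ be the mean of the last $\lceil W/\ell\rceil$ such packets. Its noiseless part is $R_k=\sum_{a<3W}w_{k,a}X_{k-a}$, with known weights in $[0,1/W]$ that sum to one. Moreover,

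$$
\mathbb E(\tilde R_k-R_k)^2\le\frac{\ell}{S_AW^2}=o(q\tau).\tag{10}
$$

**Step 3: censoring.** In each remaining slot, define

$$
A_k=\frac1\tau\sum_ag_{i(k)}(a/\tau)X_{k-a},\qquad G_k=\frac1\tau\sum_ag_{i(k)}(a/\tau),
$$

and $c_{k,a}=g_{i(k)}(a/\tau)/\tau-G_kw_{k,a}$. The $c_{k,a}$ sum to zero, have bounded absolute sum, and satisfy $\|c_k\|^2\sim1/\tau$.

Let $dQ(u)=\zeta$ and $\kappa=\Phi'(u)/Q(u)$, so that $\kappa^2\sim2L$. An SN whose group owns a channel in slot $k$ sends an empty packet if $\sum_ac_{k,a}Y_{n,k-a}>u\|c_k\|$. Given $X$, this has probability $Q(u-y_k/\kappa)$, where

$$
y_k=\frac{\kappa\sqrt{S_A}}{\|c_k\|}(A_k-G_kR_k).
$$

The variable $y_k$ is centered Gaussian with variance $O(L\tau\cdot qW)=O(L^2/\tau)$. The mean load of a channel is at most $\zeta\,\mathbb Ee^{y_k}\to\zeta$, and the reference packets have rate $1/\ell\to0$. So the cost constraint holds for small $q$.

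**Step 4: reading the channel status.** Let $P_o(y)$ be the probability of status $o\in\{0,1,2\}$ when $y_k=y$.

The derivative of the Gaussian hazard rate lies in $(0,1)$. Hence $\ln[dQ(u-y/\kappa)]$ converges to $\ln\zeta+y$ in $C^2[-1,1]$. It follows that $P_o$ converges in $C^2[-1,1]$ to the law of $\min\{\mathrm{Poisson}(\zeta e^y),2\}$. In particular, $\Psi_d=\sum_oP_o'(0)^2/P_o(0)\to\Psi(\zeta)$.

The statistic $\psi(o)=P_o'(0)/(P_o(0)\Psi_d)$ is uniformly bounded. Taylor's theorem for $|y|\le1$, and boundedness for $|y|>1$, give

$$
\mathbb E[\psi\mid y]=y+O(y^2),\qquad\mathbb E[\psi^2\mid y]=1/\Psi_d+O(|y|).
$$

Let $\bar\psi_k$ be the mean of $\psi$ over the $B$ channels. The FC computes

$$
\hat A_k=G_k\tilde R_k+\frac{\|c_k\|}{\kappa\sqrt{S_A}}\bar\psi_k=A_k+\varepsilon_k+\delta_k,
$$

where $\varepsilon_k$ is the contribution of $\bar\psi_k-\mathbb E[\bar\psi_k|X]$. Given $X$, the $\varepsilon_k$ are independent and centered, and

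$$
\mathbb E\varepsilon_k^2\le\frac{1+o(1)}{2\rho S_AL\tau}=(1+o(1))q\tau^2.
$$

By (10) and $\mathbb Ey_k^4=O(L^4/\tau^2)$, the remainder satisfies $\mathbb E\delta_k^2=o(q\tau)+O(L^3/\tau^3)=o(q\tau)$.

**Step 5: the estimate.** Summing over the censoring slots, set

$$
\hat X_t=\lambda_t\sum_{k\le t}\frac{\tilde g_{i(k)}((t-k)/\tau)}{\tau p_{i(k)}}\hat A_k.
$$

The terms $A_k$ produce a filter $\sum_af_{t,a}X_{t-a}$. Choose $\lambda_t$ so that its weights sum to one. By equidistribution of the types, $\lambda_t\to1$, and the masses $f_{t,a}$ placed at $a/\tau$ converge weakly to $f(a)\,da$. The convergence is uniform in $t$, with bounded support and total variation.

For $a,a'=O(\tau)$,

$$
\mathrm{Cov}(X_t-X_{t-a},X_t-X_{t-a'})=q\min\{a,a'\}+O(q^2\tau^2).
$$

So this filter has MSE $q\tau(\|F\|^2+o(1))$.

The terms $\varepsilon_k$ add at most $q\tau(\sum_i\|\tilde g_i\|^2/p_i+o(1))=q\tau(\sigma^2+o(1))$. The terms $\delta_k$ change the root MSE by $o(\sqrt{q\tau})$, since the weights have bounded absolute sum. The MSE is thus at most $q\tau(\|F\|^2+\sigma^2+o(1))$, as required. No step uses feedback. ∎

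*Proof of Theorem 2(iii).* Apply (ii) with a fixed number $B_0$ of the channels and $\zeta=\mu/B_0$. Since $\Psi(\zeta)/\zeta\to1$ as $\zeta\to0$, we have $B_0\Psi(\mu/B_0)\to\mu$ as $B_0\to\infty$. This matches (i). ∎
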